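# Resonances in Kernel Belief Propagation: A Sharp Convergence Threshold for Two-State Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that kernel belief propagation (KBP) can fail to converge where exact BP is a contraction, however accurately the model is learned, and we locate the onset of this failure. The setting is an infinite tree with $K$ children per node, symmetric two-state hidden variables with edge correlation $\rho<1/K$, and observations with bounded likelihood ratio. We assume that the learned model is close to the true one, and that its evidence messages have a small but nonvanishing density on vectors of mixed sign. Convergence is then decided by $\Lambda=K\sqrt{\rho}\,B_YB_*^{K-1}$, where $B_Y$ and $B_*$ are Bhattacharyya coefficients of the true model. If $\Lambda<1$, KBP converges almost surely. If $\Lambda>1$, it almost surely converges at no node, although its iterates stay accurate on average, and its equations have no solution given by a common function of each node's subtree. For weak observations, the critical correlation is therefore close to $1/K^2$, rather than $1/K$. We give a well-specified example with finite rank kernels in which KBP almost surely fails to converge for every sufficiently large training set.

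## 1 Introduction

Kernel belief propagation (Song et al., 2011) learns the relations between variables by regularized regression, and passes messages that lie in a reproducing kernel Hilbert space. Its approximation guarantee concerns a single update: a feature residual $\epsilon$ changes the learned operator by at most $2\epsilon(\lambda^{-1}+\lambda^{-3/2})$, where $\lambda$ is the regularization parameter. Convergence of the iteration is left open, with a reference to the analysis of classical BP by Ihler et al. (2005). One might hope to combine the two, and conclude that KBP converges whenever exact BP contracts and the operator error is small. There is an obstacle, however. A regression estimate of a likelihood need not be positive, and the classical analysis works with logarithms of messages.

Our first contribution is to show that this hope is false, and to determine how much of it can be saved. For two-state hidden variables on a regular tree, in the contraction regime of exact BP, we give an explicit threshold for the convergence of accurately learned KBP with rare signed messages. The threshold depends on the true model alone. Above it, making the signed messages rarer does not restore convergence.

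Guarantees are available in several neighboring settings. Ihler et al. (2005) and Mooij and Kappen (2007) give contraction conditions for BP with positive potentials. Song et al. (2010) study the consistency of kernel inference on a fixed finite tree, where convergence is automatic. For tensor networks, Tindall et al. (2026) report that BP is less reliable with negative or complex weights, and Watanabe (2026) counts solutions of the binary BP equations, including solutions with negative messages. We know of no earlier threshold for the convergence of BP with signed evidence. The mechanism we use comes from the theory of random Schrödinger operators (Aizenman and Warzel, 2013), and we discuss this debt in Section 5.

Our second contribution is a lower bound that covers other ways of solving the KBP equations. Above the threshold, no solution can be computed by a common rule from the observations in each node's subtree. Damping and random scheduling are therefore of no help. We also show that, on regular loopy graphs of growing girth, no fixed number of iterations makes the average update arbitrarily small.

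Our third contribution is an example in which the usual explanations for failure are absent. The true likelihood ratio lies in the RKHS, the estimates are consistent, and the low rank approximation is exact. The only imperfection is sampling error in the coefficients of two irrelevant features.

## 2 Hidden Markov Trees And Kernel Belief Propagation

We work on the infinite tree with root $o$, in which each node $t$ has a set $\mathrm{ch}(t)$ of $K\ge2$ children. Node $t$ carries a hidden state $X_t\in\{+1,-1\}$. The root state is uniform, and states pass to children independently through the matrix
$$U_{xx'}=\tfrac12(1+\rho xx'),\qquad 0<\rho<1/K .$$
The observations $Y_t$ are independent given the states. When $X_t=x$, the law of $Y_t$ is $(1+xh(y))\,\nu(dy)$, where $\nu$ is the marginal law and $h_0:=\sup|h|<1$. Any observation model with a bounded likelihood ratio has this form. These assumptions hold throughout the paper.

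With the kernel $k(x,x')=\mathbf 1\{x=x'\}$ on hidden states, messages are vectors $z=(z_+,z_-)\in\mathbb R^2$. The true evidence message is $e(y)=(1+h(y),1-h(y))$. Training produces a matrix $\hat U$ and an evidence map $\hat e$, which are shared across the tree and which we regard as fixed. Starting from constant messages, KBP computes
$$b_t^0=\hat e(Y_t),\qquad b_t^{n+1}=\hat e(Y_t)\odot\bigodot_{u\in \mathrm{ch}(t)}\hat Ub_u^n, \tag{1}$$
where $\odot$ is the elementwise product. Here $\hat Ub_u^n$ is the message sent by $u$ to its parent. Up to a fixed prior factor, $b_o^n$ is the root belief, and it is also the final output of KBP on the tree cut at depth $n$.

Let $\theta_t$ be the conditional mean of $X_t$ given all observations in the subtree of $t$. The vectors $b_t^\star=(1+\theta_t,1-\theta_t)$ solve the exact version of (1), up to scale.

## 3 Properties of Signed Messages

Since the scale of a message is irrelevant, we identify each nonzero vector with the line it spans. These *directions* form a circle, with the angle $\angle(z,z')\in[0,\pi/2]$ as metric. Convergence of messages always means convergence of directions.

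The coordinate axes cut the circle into the *positive arc*, where $z_+z_->0$, and the *signed arc*, where $z_+z_-<0$. On each arc we use the coordinate $\tau(z)=\log|z_+/z_-|$. Elementwise multiplication adds these coordinates. We call a direction *regular* if it is positive and
$$|\tau|\le R:=1+\log\frac{1+h_0}{1-h_0}+\log\frac{1+\rho}{1-\rho}.$$
All messages of exact BP are regular.

**Definition.** A learned model $(\hat U,\hat e)$ is *$\epsilon$-accurate* if both of the following hold.

- (A1) $\|\hat U-U\|\le\epsilon$ and $\mathbb E\,\angle(\hat e(Y),e(Y))\le\epsilon$.
- (A2) The direction of $\hat e(Y)$ has a bounded density $f$ with respect to arc length, and $f\le\epsilon$ at non-regular directions.

It is *sign-indefinite* if, in addition, $f$ is bounded away from zero on the signed arc. This lower bound may be arbitrarily small.

Fix $\bar\rho\in(\rho,1/K)$, and put $\gamma_0=K\bar\rho<1$. The next property says that an edge contracts the positive arc and expands part of the signed arc.

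**Property 1.** *For $\hat U$ close enough to $U$:*

1. *$\hat U$ maps the positive arc into the regular directions, and $\hat U^{-1}$ maps the signed arc into itself. Both maps are $\bar\rho$-Lipschitz in $\tau$ on these arcs.*
2. *$\hat U^{-1}$ maps all non-regular directions into a compact subarc $I_0$ of the signed arc, which does not depend on $\hat U$.*

The contraction is due to Birkhoff (1957). The expansion thins out the density of signed messages, and this keeps them rare at every iteration.

**Theorem 1.** *There are $\epsilon_0>0$ and $C$, depending only on the true model, such that every $\epsilon$-accurate model with $\epsilon\le\epsilon_0$ satisfies*
$$\mathbb E\,\angle(b_o^n,b_o^\star)\le C(\epsilon+\gamma_0^n)\qquad\text{for all }n .$$

All proofs are given in the Supplementary.

## 4 A Sharp Convergence Threshold

### 4.1 The Threshold

We define
$$B_Y=\mathbb E\sqrt{1-h(Y)^2},\qquad B_*=\mathbb E\sqrt{1-\rho^2\theta_o^2},\qquad \Lambda=K\sqrt\rho\;B_Y\,B_*^{K-1}. \tag{2}$$
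The number $B_Y$ is the Bhattacharyya coefficient between the laws of an observation under the two hidden states. The number $B_*$ is the same coefficient for all observations in the subtree of one child, under the two states of its parent.

**Theorem 2.** *Suppose $\Lambda\ne1$. There are $\epsilon_0,c_0>0$, depending only on the true model, such that the following holds for every $\epsilon_0$-accurate model.*

*(a) If $\Lambda<1$, then almost surely $b_t^n$ converges geometrically at every node $t$.*

*(b) If $\Lambda>1$ and the model is sign-indefinite, then almost surely $b_t^n$ converges at no node. Moreover,*
$$\inf_n\,\mathbb E\,\angle(b_o^{n+1},b_o^n)>0\qquad\text{and}\qquad\limsup_n\,\mathbb P\big(\angle(b_o^{n+1},b_o^n)\ge c_0\big)>0 .$$

Thus better training makes large jumps less frequent, by Theorem 1, but jumps of size $c_0$ persist. Since $|\theta_o|\le 1$, we have
$$\Lambda\ge K\sqrt{\rho}\,\sqrt{1-h_0^2}\,(1-\rho^2)^{(K-1)/2}. \tag{3}$$
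As $h_0\to0$, both coefficients in (2) tend to one, and $\Lambda\to K\sqrt\rho$. Every correlation in $(1/K^2,1/K)$ therefore gives divergence when the observations are weak enough.

### 4.2 The Origin of the Square Root

The following explanation is informal. The root depends on a distant node through a product $g$ of $2\times2$ matrices, with a large condition number $\kappa$. Most directions are contracted by $g$, by a factor of order $1/\kappa$. The exception is a window of width about $\kappa^{-1/2}$, which lies in the signed arc.

A positive message never enters this window. A message with a density on the signed arc enters it with probability proportional to $\kappa^{-1/2}$, and its fluctuations then reach the root undamped. We call this event a *resonance*. The expected number of resonances at depth $L$ is proportional to $K^L\,\mathbb E\kappa^{-1/2}$, which grows essentially as $\Lambda^L$. The rarity of signed evidence affects the prefactor, and any fixed prefactor is eventually overcome when $\Lambda>1$.

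### 4.3 Fixed Points and Loopy Graphs

We allow each node to carry an i.i.d. random label, to be used for random initialization or scheduling. A *causal fixed point* is a measurable function $\Phi$ with the following property. If $b_t$ is the direction obtained by applying $\Phi$ to the observations and labels in the subtree of $t$, then almost surely
$$b_t=\hat e(Y_t)\odot\bigodot_{u\in\mathrm{ch}(t)}\hat Ub_u\qquad\text{for all }t . \tag{4}$$

**Theorem 3.** *Under the hypotheses of Theorem 2(b), there is no causal fixed point.*

Consider any algorithm that computes its iterates at each node from that node's subtree, by a rule common to all nodes. Damped and randomly scheduled versions of (1) are examples. A limit in probability of such iterates is again a function of the subtree, so it cannot solve (4).

The same obstruction appears on finite graphs with loops.

**Corollary 4.** *Assume the hypotheses of Theorem 2(b). Take $(K+1)$-regular graphs with girth tending to infinity, hidden states drawn from the Markov random field with edge potentials $1+\rho xx'$, and observations as above. There is $\delta>0$ such that, for every fixed $n\ge 1$ and all sufficiently large girths, the expected angle between the KBP messages at iterations $n$ and $n+1$, averaged over directed edges, is at least $\delta$.*

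## 5 Positive BP And Anderson Localization

We compare our results with the two closest bodies of work.

For positive messages, Property 1 shows that differences between successive messages shrink by the factor $\gamma_0$ per iteration, for all observations. This is the contraction argument of Ihler et al. (2005) and Mooij and Kappen (2007). It also gives a remedy. Projecting $\hat e(y)$ onto the regular directions changes the evidence with probability at most $\pi\epsilon$, and restores convergence for every $\rho<1/K$. Theorem 2 shows that a change this rare can decide whether the algorithm converges.

The Anderson model on a tree is governed by a fractional linear recursion (Abou-Chacra et al., 1973). Aizenman and Warzel (2013) proved that rare resonances destabilize its real solution, with a criterion given by a fractional moment of the Green function. We take from them the idea of resonances, and the strategy of amplifying a quantile of a small quantity. Our convergence proof uses the fractional moment method of Aizenman and Molchanov (1993).

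Two features of our problem need different arguments. First, Aizenman and Warzel amplify an imaginary part, to which all paths contribute with the same sign. Differences between KBP iterates can cancel. We control this by constructing disjoint events, each with a single dominant path, which also removes the need for a second moment bound. Second, their criterion involves an implicitly defined exponent. Ours is explicit, because the likelihood of the observations cancels the norm of the matrix product.

Bhattacharyya coefficients also occur in contraction estimates for exact BP on trees (Abbe et al., 2021). The resampling step in the proof of Theorem 3 follows the treatment of endogeny by Aldous and Bandyopadhyay (2005).

## 6 A Well-Specified Example

**Model:** Let $Y=(Y^1,Y^2,Y^3)$. Given $X=x$, the feature $Y^1$ has density $(1+\mu xy)/2$ on $[-1,1]$, where $0<\mu<1$. The features $Y^2,Y^3$ are independent standard Gaussian noise. We use the kernel $1+\langle y,y'\rangle$, with feature map $\varphi(y)=(1,y)$. Song et al. (2011) likewise use linear kernels for the observations in their depth and protein experiments. The entries $1\pm\mu y^1$ of $e(y)$ belong to this RKHS.

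**Training:** We draw $m$ i.i.d. pairs of neighboring states and $m$ i.i.d. pairs $(X,Y)$, and choose $\lambda=\lambda_m>0$ with $\lambda_m\to0$. For the edges we use the conditional embedding estimate of Song et al. (2011). For the evidence we use a regularized likelihood ratio estimate, of the kind used by Song et al. (2010). Writing $\hat p$ for empirical frequencies and $\hat C$ for uncentered empirical covariance operators, these are
$$\hat U_{xx'}=\frac{\hat p(x,x')}{\hat p(x)+\lambda},\qquad \hat e(y)=(\hat C_{XX}+\lambda I)^{-1}\hat C_{XY}(\hat C_{YY}+\lambda I)^{-1}\varphi(y). \tag{5}$$
All feature spaces involved have dimension at most four. The constant time updates of Song et al. (2011) can therefore be run with zero residual, and they then coincide with (1).

**Proposition 5.** *For every $\epsilon>0$, almost surely the model (5) is $\epsilon$-accurate and sign-indefinite for all sufficiently large $m$.*

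**Outcome:** Take $K=3$, $\rho=1/4$ and $\mu=1/2$. Exact BP contracts by the factor $K\rho=3/4$, while (3) gives $\Lambda>1.2$. Almost surely, for all sufficiently large $m$, KBP converges at no node and has no causal fixed point.

## 7 Conclusions and Further Work

A small operator error guarantees that KBP is accurate on average in the models studied here. With sign-indefinite evidence, it guarantees convergence when $\Lambda<1$, and convergence fails when $\Lambda>1$. A convergence theorem for the whole contraction regime must therefore use something besides the size of the error, such as positivity.

Our results have limits. The quantities bounded below in Theorem 2(b) tend to zero with $\epsilon$, and can be very small. We have not treated $\Lambda=1$, larger hidden state spaces, or the limit $n\to\infty$ on a fixed loopy graph. It would also be useful to know when evidence messages learned with a Gaussian kernel satisfy (A2) and are sign-indefinite.

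---

# Supplementary to Resonances in Kernel Belief Propagation

Section S1 fixes notation and proves Property 1 and Theorem 1. Section S2 computes the moment that defines $\Lambda$. Section S3 proves convergence below the threshold. Section S4 contains the resonance argument, and Section S5 derives Theorem 2(b), Theorem 3 and Corollary 4 from it. Section S6 verifies the example.

## S1 Accuracy of the Iterates

Constants $c,C>0$ depend only on the true model, and may change from line to line. We always take $\epsilon$ small in terms of the true model.

For directions off the axes, put $\Delta(z,z')=|\tau(z)-\tau(z')|$ if they lie on the same arc, and $\Delta(z,z')=\infty$ otherwise. This distance satisfies the triangle inequality, and is unchanged when both arguments are multiplied elementwise by the same vector. Arc length is $d\tau/(2\cosh\tau)$, so $\angle\le\Delta/2$.

**Proof of Property 1.** For a positive matrix $A$ and a positive vector $z$,
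$$\frac{d\tau(Az)}{d\tau(z)}=\frac{z_+z_-\det A}{(Az)_+(Az)_-}. \tag{6}$$
The supremum of (6) over $z$ is continuous in $A$, and equals $\rho$ at $A=U$. The adjugate of $\hat U$ is $SAS$, where $S=\mathrm{diag}(1,-1)$ and $A$ is also close to $U$. This gives both Lipschitz bounds. Finally, $U$ maps the closed positive arc into $\{|\tau|\le R-1\}$. Hence every nearby matrix maps a fixed neighborhood of that arc into the regular directions. ∎

Let $\omega_t$ denote the states, observations and labels in the subtree of $t$. All the $\omega_t$ have the same law. For $t\ne o$, given everything outside this subtree, $X_t$ takes each value with probability $(1\pm\rho)/2$. This yields a decoupling bound:

**(D)** *The conditional law of $\omega_t$, given everything outside the subtree, lies between $1-\rho$ and $1+\rho$ times its unconditional law.*

A *run* is a sequence obeying the update in (1), started from $b_t^0=\Phi(\omega_t)$ for some measurable $\Phi$. We require that, given $X_t$, the direction $b_t^0$ has a bounded density with respect to $\tau$ on the two arcs, and no mass on the axes. The *standard run* is (1) itself. We call $n$ the *age* of $b_t^n$ and of $\hat Ub_t^n$.

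In a run, all vectors have nonzero entries almost surely. Given $X_t$, the $K+1$ factors in the update are independent. Multiplication by an independent factor preserves a bound on the $\tau$-density, so a run shifted by one step is again a run.

Define $\delta_t^n=\Delta(\hat Ub_t^n,Ub_t^\star)$ if $\hat Ub_t^n$ is regular, and $\delta_t^n=2R$ otherwise. In both cases $\delta_t^n\le2R$.

**Lemma 6.** *For every run there is $n_0$, equal to $0$ for the standard run, such that the following hold for $n\ge n_0$.*

1. *Given $X_t$, the direction $b_t^n$ has $\tau$-density at most $C\epsilon$ on the signed arc, and $\hat Ub_t^n$ has arc length density at most $C\epsilon$ at non-regular directions.*
2. *$\mathbb E\,\delta_t^n\le C(\epsilon+\gamma_0^{\,n-n_0})$.*

**Proof.** Let $N_n$ be the supremum of the $\tau$-density of $b_t^n$ on the signed arc, over both values of $X_t$. The corresponding supremum is at most $\epsilon$ for $\hat e(Y_t)$, by (A2). It is at most $\bar\rho N_n$ for each incoming message, by Property 1.

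A product can be signed only if one of its factors is signed. Take a union bound over that factor, and condition on the others, which merely translate its $\tau$-coordinate. This gives
$$N_{n+1}\le\epsilon+\gamma_0N_n .$$
Hence $N_n\le C\epsilon$ for large $n$, and for all $n$ in the standard run. A non-regular message has its preimage in $I_0$, where $\tau$ and arc length are comparable. This proves part 1.

With probability at least $1-C\epsilon$, all factors of $b_t^{n+1}$ are regular. In that case Property 1 gives
$$\delta_t^{n+1}\le C\epsilon+\bar\rho\Big(\Delta(\hat e(Y_t),e(Y_t))+\sum_{u\in\mathrm{ch}(t)}\delta_u^n\Big).$$
On regular directions $\Delta\le C\angle$. By (A1), $\mathbb E\delta_t^{n+1}\le C\epsilon+\gamma_0\mathbb E\delta_t^n$, which proves part 2. ∎

Theorem 1 follows, because $\angle(\hat Ub_o^n,Ub_o^\star)\le C\delta_o^n$, $\angle(Ub_o^\star,\hat Ub_o^\star)\le C\epsilon$, and $\hat U^{-1}$ is Lipschitz on the circle.

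## S2 Moments Along a Path

Fix a downward path $t_0=o,t_1,\dots,t_L$. For $j<L$, the *side children* of $t_j$ are its children other than $t_{j+1}$. The *side factors* at $t_j$ are $\hat e(Y_{t_j})$ and the messages from the side children. They are functions of the *side data*, namely $Y_{t_j}$ and the $\omega_u$ of the side children. Let $r_j$ be their product, and put
$$A_j=\mathrm{diag}(r_j)\hat U,\qquad g=A_0\cdots A_{L-1},\qquad\kappa(g)=\|g\|^2/|\det g| .$$
The value at the root is $g$ applied to the value at $t_L$.

Let $G_j$ be the event that all side factors at $t_j$ are regular. We then call $A_j$ a *regular step*, and choose its sign so that its entries are positive. The entries of a regular step are within a factor $C$ of one another. The same holds for any nonempty product of regular steps, as one sees from its first and last factors. Consequently, for such products $g$ and $g'$, where $g$ has $k$ steps,
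$$c\,\kappa(g)\kappa(g')\le\kappa(gg')\le\kappa(g)\kappa(g'),\qquad c\,\bar\rho^{-k}\le\kappa(g)\le C^k. \tag{7}$$
For the bound $c\bar\rho^{-k}$, note that (6) with $A=g$ and $z=(1,1)$ is comparable to $1/\kappa(g)$, and is at most $\bar\rho^k$.

**Lemma 7.** *Suppose the side messages at $t_j$ come from a run and have ages at least $n_j\ge n_0$. Let $G_j'\subset G_j$ be determined by the side data at $t_j$, and put $\eta_j=\epsilon+\gamma_0^{\,n_j-n_0}+\mathbb P(G_j\setminus G_j')$. Then*
$$c\Lambda^L\prod_{j<L}(1-C\eta_j)_+\le K^L\,\mathbb E\Big[\kappa(g)^{-1/2};\ \bigcap_{j<L}G_j'\Big]\le C\Lambda^L\prod_{j<L}(1+C\eta_j).$$

**Proof.** Define $r_j^\star$, $A_j^\star$ and $g^\star$ in the same way from $e$, $U$ and $b^\star$. On $G_j$, put $\zeta_j=\epsilon+\Delta(r_j,r_j^\star)\le C$. After rescaling, the entries and determinants of $A_j$ and $A_j^\star$ agree within a factor $e^{C\zeta_j}$. All entries are positive, so the ratio of $\kappa(g)^{-1/2}$ to $\kappa(g^\star)^{-1/2}$ lies between $\prod_je^{-C\zeta_j}$ and $\prod_je^{C\zeta_j}$.

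It therefore suffices to estimate
$$\mathbb E\Big[\kappa(g^\star)^{-1/2}\prod_j\chi_j\Big],\qquad\chi_j=\mathbf 1_{G_j'}\,e^{\pm C\zeta_j}, \tag{8}$$
for either choice of sign. By Lemma 6 and (A1), $\mathbb E|\chi_j-1|\le C\eta_j$.

Let $\Pi$ be the product of $\nu$ and $K-1$ copies of the law of the observations in a subtree. Given $X_{t_j}=x$, the observations in the side data at $t_j$ have density $r_j^\star(x)\ge c$ with respect to $\Pi$. Let $\chi_j^{\min}$ and $\chi_j^{\max}$ be the minimum and maximum, over $x$, of the conditional mean of $\chi_j$ given these observations and $X_{t_j}=x$. Both are within $C\eta_j$ of the constant $1$ in $L^1(\Pi)$.

The side data at different nodes are independent given the states on the path. Summing over these states shows that the side observations have joint density $\frac12\mathbf 1^\top g^\star\mathbf 1$ with respect to $\Pi^L$. This density is comparable to $\|g^\star\|$, and so it cancels the norm in $\kappa(g^\star)^{-1/2}=\sqrt{\det g^\star}/\|g^\star\|$. Determinants multiply. Hence (8) lies between
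$$c\prod_j\int\sqrt{\det A_j^\star}\;\chi_j^{\min}\,d\Pi\qquad\text{and}\qquad C\prod_j\int\sqrt{\det A_j^\star}\;\chi_j^{\max}\,d\Pi .$$
Finally, $\det A_j^\star=\rho\,(1-h^2)\prod_u(1-\rho^2\theta_u^2)$, with the product over side children. Its square root is bounded and has integral $\Lambda/K$. ∎

## S3 Convergence Below the Threshold

We prove Theorem 2(a). Fix $\alpha\in[1/4,1/2)$, to be chosen below.

The vector $b_o^{n+1}$ is obtained from $b_o^n$ by replacing $b_t^0$ with $b_t^1$ at every node of depth $n$. We make these replacements one at a time, in lexicographic order. Each changes the root from $g\beta$ to $g\beta'$, where $\beta,\beta'$ are unit vectors along $b_t^0,b_t^1$, and $g$ is the matrix of the path to $t$. Each side subtree has been replaced either entirely or not at all. The side messages at $t_j$ therefore belong to the standard run, with ages $n-j-1$ or $n-j$.

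Put $W(g,\beta)=|\det g|^\alpha|g\beta|^{-2\alpha}$. Since $\sin\angle(g\beta,g\beta')\le|\det g|/(|g\beta||g\beta'|)$, we have
$$\angle(g\beta,g\beta')^\alpha\le C\big(W(g,\beta)+W(g,\beta')\big).$$
Let $H_n$ be $K^n$ times the maximum of $\mathbb EW$ over paths of length $n$, over the possible side ages, and over the two choices of terminal vector. Then $H_0=1$ and
$$\mathbb E\,\angle(b_o^{n+1},b_o^n)^\alpha\le CH_n. \tag{9}$$

We bound $H_n$ according to the first index at which $G_j$ fails. Write $g_{<j}=A_0\cdots A_{j-1}$. Lemma 7 and (7) give
$$K^j\,\mathbb E\big[\kappa(g_{<j})^{-\alpha};\,G_0\cap\dots\cap G_{j-1}\big]\le C\Gamma^j,\qquad\Gamma=\Lambda\,C^{1/2-\alpha}(1+C\epsilon). \tag{10}$$
Here we used that the terms $\gamma_0^{n_i}$ have a bounded sum. On the event in (10),
$$|g_{<j}z|\ge c\,\|g_{<j}\|\,|\langle q,z\rangle|\quad\text{for all }z, \tag{11}$$
where $q$ is a unit vector with both entries at least $c$. For $j\geq1$ we take the normalized first row of $g_{<j}$, and for $j=0$ we take $(1,1)/\sqrt2$.

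**No failure.** By (11), $W\le C\kappa(g)^{-\alpha}|\langle q,\beta\rangle|^{-2\alpha}$. The direction orthogonal to $q$ lies in a fixed compact part of the signed arc. Near that part, $\beta$ has bounded conditional density, by Lemma 6. Since $2\alpha<1$, this case contributes at most $C_\alpha\Gamma^n$ to $H_n$.

**First failure at $j$.** We claim that for any $w\ne0$, and given either state at $t_j$,
$$\mathbb E\Big[\,|r_{j,+}r_{j,-}|^\alpha\,|\langle q,r_j\odot w\rangle|^{-2\alpha};\ G_j^c\Big]\le C_\alpha\,\epsilon\,|w|^{-2\alpha}. \tag{12}$$
The integrand does not depend on the scale of the side factors, so we take them to be unit vectors. Take a union bound over a non-regular factor $\sigma$, and let $r'$ be the product of the others. The density of $\sigma$ at non-regular directions is at most $C\epsilon$. Integrating over $\sigma$ thus gives at most
$$C_\alpha\epsilon\,|r'_+r'_-|^\alpha\,|q\odot r'\odot w|^{-2\alpha}\le C_\alpha\epsilon\,e^{\alpha|\tau(r')|}\,|w|^{-2\alpha}.$$
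The remaining factors are independent. Each has $\mathbb Ee^{\alpha|\tau|}\le C$, because its density is bounded at non-regular directions. This proves (12).

Write $g=g_{<j}A_jg_{>j}$, and condition on everything except the side data at $t_j$. Apply (11), and then (12) with $w=\hat Ug_{>j}\beta$. The conditional mean of $W$ on the present event is at most $C_\alpha\epsilon\,\kappa(g_{<j})^{-\alpha}W(g_{>j},\beta)$. The last factor is a function of $\omega_{t_{j+1}}$. By (D) and (10), this case contributes at most $C_\alpha\epsilon\,\Gamma^jH_{n-j-1}$.

Combining the cases, we obtain
$$H_n\le C_\alpha\Gamma^n+C_\alpha\epsilon\sum_{j<n}\Gamma^jH_{n-j-1}.$$
Since $\Lambda<1$, we can fix $\alpha$ and $\gamma<1$ so that $\Gamma$ stays below $\gamma$, with a fixed margin, for all small $\epsilon$. Decrease $\epsilon$ until $C_\alpha\epsilon\sum_{j\geq0}\Gamma^j\gamma^{-j-1}\le1/2$. Induction then gives $H_n\le2C_\alpha\gamma^n$. By (9) and the Borel–Cantelli lemma, the increments of $b_o^n$ decay geometrically almost surely. The same holds at every node. ∎

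## S4 Resonances Above the Threshold

In this section $\Lambda>1$ and the model is sign-indefinite. We compare two runs $b$ and $\tilde b$ on the same observations.

**Proposition 8.** *There are $\epsilon_0,c_0>0$, depending only on the true model, with the following property. If $\epsilon\le\epsilon_0$, and $b_o^n\ne\tilde b_o^n$ almost surely for every $n$, then*
$$\liminf_n\,\mathbb E\,\angle(b_o^n,\tilde b_o^n)>0\qquad\text{and}\qquad\limsup_n\,\mathbb P\big(\angle(b_o^n,\tilde b_o^n)\ge c_0\big)>0 .$$

Put $\Delta_t^n=\Delta(b_t^n,\tilde b_t^n)$. For $n\ge1$, write $b_t^n=\hat e(Y_t)\odot a_t^n$, where $a_t^n$ is the product of the incoming messages. Then $\Delta_t^n=\Delta(a_t^n,\tilde a_t^n)$, which does not depend on $Y_t$. We can thus use $Y_t$ to position $b_t^n$ without changing the discrepancy between the runs.

Choose $p\in(0,1)$ small in terms of the true model, and then $\epsilon_0$ small in terms of $p$. Let $n_0$ be valid for both runs in Lemma 6, and choose $n_1>n_0$ with $\gamma_0^{\,n_1-n_0}\le p$. We call a pair $(n,\xi)$ *active* if
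$$\mathbb P(\Delta_o^n>\xi)>p .$$
Fix a compact subarc $I$ of the signed arc that contains $I_0$ in its interior. There is $c_0\in(0,1]$ such that
$$\angle(z,z')\ge c_0\min(\Delta(z,z'),1)\qquad\text{whenever }z\in I. \tag{13}$$

### S4.1 Starting a Resonance

The first lemma enlarges a discrepancy by any fixed factor, and places it anywhere in $I$.

**Lemma 9.** *For every $M\geq1$ there is $c_1>0$, depending on $M$ and on the learned model, such that the following holds. If $n\ge n_1$, $\xi\le c_0/M$, and $(n,\xi/3)$ is active, then every Borel set $S\subset I$ satisfies*
$$\mathbb P\big(b_o^{n+1}\in S,\ \angle(b_o^{n+1},\tilde b_o^{n+1})\ge M\xi\big)\ge c_1|S| .$$

**Proof.** Put $M_1=2KR+3M/c_0$. The map $\hat U^{-1}$ sends positive directions with $\tau>R$ into $I_0$, and its $\tau$-derivative there is at most $Ce^{-\tau}$. Choose $T>R+M_1$ so that this derivative is below $1/M_1$ for $\tau\ge T-M_1$. Let $J\subset I_0$ be the image under $\hat U^{-1}$ of the positive directions with $\tau\in[T,T+1]$. Then
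$$\Delta(\hat Uz,\hat Uz')\ge M_1\min(\Delta(z,z'),1)\qquad\text{for }z\in J. \tag{14}$$
Indeed, if (14) failed, both images would be positive with $\tau\geq T-M_1$. Applying $\hat U^{-1}$ would then give $\Delta(z,z')<\min(\Delta(z,z'),1)$.

Consider the event that $\max_{u\in\mathrm{ch}(o)}\Delta_u^n>\xi/3$, and that the messages of age $n-1$ from the grandchildren of $o$ are regular in both runs. It has probability at least $p-C\epsilon\ge p/2$, and it is determined by the subtrees of the grandchildren. Condition on a realization of these subtrees in this event, and on all states. Let $u$ attain the maximum, and put $\delta=\min(\Delta_u^n,1)\ge\xi/3$.

The observations at $o$ and its children remain independent. Each evidence message is regular with probability at least $1/2$, and has density at least $(1-h_0)\inf f>0$ on the signed arc, the infimum being over that arc. Also, $a_u^n$ is positive with $|\tau|\le KR$. Hence, with probability bounded below independently of $n$ and $\xi$, we have $b_u^n\in J$ and every other child has regular evidence.

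On this event, (14) shows that the two messages from $u$ are at $\Delta$-distance at least $M_1\delta$. For any other child $u'$, both messages are regular, and their distance is at most $\min(\Delta_{u'}^n,2R)\le2R\delta$. Therefore
$$\Delta_o^{n+1}\ge(M_1-2KR)\,\delta\ge M\xi/c_0 .$$
Moreover, $a_o^{n+1}$ is positive with $|\tau|\le T+1+KR$. Integrating over $Y_o$ gives $b_o^{n+1}$ a density bounded below on $I$. Now apply (13). ∎

### S4.2 Amplifying a Quantile

**Lemma 10.** *There are $L$ and $\xi_0>0$ such that the following holds. If $n\ge n_1$, $\xi\le\xi_0$, and $(n,\xi/3)$ is active, then $(k,\xi)$ is active for some $k$ with $n<k\le n+L+1$.*

**Proof.** We will choose $M$ in terms of the true model, then $L$ in terms of $c_1$, and finally $\xi_0\le c_0/M$. Suppose the conclusion fails, so that
$$\mathbb P(\Delta_o^k>\xi)\le p\qquad\text{for }n<k\le n+L+1. \tag{15}$$

Take a path $t_0,\dots,t_L$, and evaluate the nodes of depth $j$ at age $n+L+1-j$. We omit these ages from the notation. Define $A_j$ and $g$ from the first run, and $\tilde A_j$ from the second. Let $G_j'$ be the event that $G_j$ holds and every side child $u$ of $t_j$ has $\Delta_u\le\xi$. By (15), $\mathbb P(G_j\setminus G_j')\le Kp$.

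On $\bigcap_jG_j'$, put $\kappa=\kappa(g)$. Let $z^*$ be a unit vector along $g^{-1}(1,-1)$, and let $S$ be the set of directions within angle $\kappa^{-1/2}$ of $z^*$. Inverses of regular steps preserve the signed arc, so $z^*\in I_0$. By (7), $S\subset I$ when $L$ is large. Define the resonance event of the path as
$$E=\bigcap_{j<L}G_j'\ \cap\ \big\{b_{t_L}\in S,\ \angle(b_{t_L},\tilde b_{t_L})\ge M\xi\big\}.$$
The set $S$ is determined outside the subtree of $t_L$. By (D), Lemma 9 and Lemma 7,
$$\sum_{\text{paths}}\mathbb P(E)\ge c\,c_1\big(\Lambda(1-Cp)\big)^L. \tag{16}$$
We choose $p$ so that $\Lambda(1-Cp)>1$. We next show that on $E$,
$$\Delta_{t_j}>\xi\qquad\text{for all }0\le j\le L. \tag{17}$$

*The derivative along the path.* For $j<L$, put $g_j=A_j\cdots A_{L-1}$ and $\kappa_j=\kappa(g_j)$. The vector $w=g_jz^*$ is signed. There is thus no cancellation in the entries of $\mathrm{adj}(g_j)w$, and
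$$\det g_j=|\mathrm{adj}(g_j)w|\ge c\,\|g_j\|\,|w| .$$
This gives $|g_jz^*|\le C\|g_j\|/\kappa_j$. For a unit vector $z\in S$, it follows that
$$|g_jz|\le C\|g_j\|\big(\kappa_j^{-1}+\kappa^{-1/2}\big).$$
As a map of the circle, $g_j$ has derivative $\det g_j/|g_jz|^2$ at $z$. Let $D_j$ be this derivative at $b_{t_L}$, and put $D_L=1$. By (7),
$$D_j\ge c\min(\kappa_j,\kappa/\kappa_j)\ge c\,\bar\rho^{-\min(j,L-j)}. \tag{18}$$
In particular, $D_j\ge c$ and $\sum_j1/D_j\le C$, uniformly in $L$.

*Finite differences.* Let $\dot A$ denote the derivative of a regular step $A$ on the circle. Then $|\log\dot A|\le C$, and $\log\dot A$ is $C$-Lipschitz. Since $A$ is a homeomorphism, for large $L$ we have
$$\angle(z,z')\ge\ell,\quad 0\le\ell\le1/L\quad\Longrightarrow\quad\angle(Az,Az')\ge e^{-C/L}\dot A(z)\,\ell .$$
On $G_j'$, each side message of the second run is within angle $C\xi$ of the regular message of the first. For small $\xi$, this gives $\Delta(r_j,\tilde r_j)\le C\xi$, and hence $\angle(A_jz,\tilde A_jz)\le C\xi$ for all $z$.

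Define $\ell_L=M\xi$ and $\ell_j=e^{-C/L}\dot A_j(b_{t_{j+1}})\,\ell_{j+1}-C\xi$. With $D_j'=e^{-C(L-j)/L}D_j$, the chain rule and (18) give
$$\ell_j=D_j'\,\xi\Big(M-C\sum_{i=j}^{L-1}\frac1{D_i'}\Big)\ge c(M-C)\,\xi .$$
Choose $M$ so that the right side exceeds $\xi$. We also have $\ell_j\le C^LM\xi$, which is at most $1/L$ for small $\xi_0$. Downward induction on $j$ now yields $\angle(b_{t_j},\tilde b_{t_j})\ge\ell_j>\xi$. This proves (17).

*Disjointness.* On $E$, every node of the path has discrepancy above $\xi$, while every side child has discrepancy at most $\xi$. Where two paths separate, the next node of one is a side child of the other. The events $E$ for different paths are therefore disjoint. Each implies $\Delta_o^{n+L+1}>\xi$, so (15) bounds the left side of (16) by $p$. The constant $c_1$ does not depend on $L$, and (16) is contradicted for large $L$. ∎

### S4.3 Proof of Proposition 8

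Since $\Delta_o^{n_1}>0$ almost surely, $(n_1,\xi)$ is active for some $\xi>0$. Activity is preserved when $\xi$ decreases. Each application of Lemma 10 triples $\xi$, until it reaches $\xi_0$. From then on, $(k,\xi_0)$ is active for an infinite sequence of ages $k$ with gaps at most $L+1$.

Apply Lemma 9 at these ages, with $\xi=\xi_0$, $M=c_0/\xi_0$ and $S=I$. This gives the second assertion.

For the first, suppose $\angle(b_o^{k_i},\tilde b_o^{k_i})\to0$ in probability along some sequence $k_i\to\infty$. The same then holds for the messages from each child of the root. Their $\tau$-coordinates are tight by Lemma 6, so their $\Delta$-distances also tend to zero in probability. Hence $\Delta_o^{k_i+1}\to0$ in probability. Repeating the argument gives $\Delta_o^{k_i+j}\to0$ for $j=1,\dots,L+1$, which contradicts the bound on the gaps. ∎

## S5 Failure of Convergence and of Fixed Points

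**Proof of Theorem 2(b).** Let $b$ be the standard run, and put $\tilde b^n=b^{n+1}$. Condition on everything except one observation $Y_t$ at depth $n+1$. Then $b_o^n$ is fixed, while $b_o^{n+1}$ is the image of the atomless direction $\hat e(Y_t)$ under an invertible matrix. The two therefore differ almost surely, and each $\mathbb E\,\angle(b_o^{n+1},b_o^n)$ is positive. Proposition 8 gives both displayed inequalities. In particular, the probability $P_{\rm c}$ that $b_o^n$ converges is less than one.

We claim that convergence at $o$ almost surely implies convergence at each child $u$. For $n\ge1$, write
$$b_o^{n+1}=Q_n\,\hat e(Y_u),\qquad Q_n=\mathrm{diag}(r^n)\,\hat U\,\mathrm{diag}(a_u^n),$$
where $r^n$ is the product of the other factors at $o$. The matrices $Q_n$ do not depend on $Y_u$. By Lemma 6, $\tau(r^n)$ and $\tau(a_u^n)$ are tight. By Fatou's lemma, almost surely they are both bounded along a subsequence. Hence, up to scale, $Q_n$ has a subsequential limit $Q$ that is invertible and has nonzero entries.

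Condition on everything except $Y_u$. If $b_o^n$ converges with positive conditional probability, then $Q_nz\to Qz$ for infinitely many directions $z$. A projective map is a continuous function of the images of three distinct directions, so $Q_n\to Q$ up to scale. The first row of $Q_n$ determines the direction of $a_u^n$. Thus $a_u^n$ converges, and so does $b_u^n$. This proves the claim.

Convergence at $o$ therefore forces convergence at all $K^k$ nodes of depth $k$. By (D),
$$P_{\rm c}\le\big(1-(1-\rho)(1-P_{\rm c})\big)^{K^k}\qquad\text{for every }k .$$
So $P_{\rm c}=0$. The same holds at each of the countably many nodes. ∎

**Proof of Theorem 3.** Suppose $(b_t)$ is a causal fixed point. We first check that it is a run. Given $X_t$, the direction $\hat e(Y_t)$ has a density and is independent of the incoming messages. By (4), the law of $b_t$ is absolutely continuous, apart from possible atoms on the two axes. Since $\hat U$ maps the axes to positive directions, all messages have nonzero entries almost surely. Using (4) again, $b_t$ has no mass on the axes and has a bounded conditional $\tau$-density.

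Give each node a fresh label, and use it to draw $\tilde b_t^0$ from the conditional law of $b_t$ given $X_t$. This starts a second run. Conditioning on everything except one fresh label at depth $n$ shows that $\tilde b_o^n\ne b_o$ almost surely.

Let $\mathcal F_n$ be generated by the states down to depth $n$, and by the observations and original labels down to depth $n-1$. Given $\mathcal F_n$, the directions $b_o$ and $\tilde b_o^n$ have the same law. Hence every $\mathcal F_n$-measurable direction $\psi$ satisfies
$$\mathbb E\,\angle(b_o,\tilde b_o^n)\le2\,\mathbb E\,\angle(b_o,\psi).$$
Since $b_o$ is measurable with respect to the $\sigma$-field generated by all the $\mathcal F_n$, the infimum of the right side over $\psi$ tends to zero. This contradicts Proposition 8. ∎

**Proof of Corollary 4.** Fix $n$ and a directed edge. The two messages depend only on the observations in a ball of fixed radius, which is a tree when the girth is large. They are then given by (1).

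Condition on the states at a much larger distance $r$, still below half the girth. By the contraction (6), these states change the $\tau$-coordinates of the exact messages entering the small ball by $O((K\rho)^r)$. The law of the data in the small ball therefore converges in total variation to its law in the tree model, uniformly over edges. The expected angle converges to $\mathbb E\,\angle(\hat Ub_o^n,\hat Ub_o^{n-1})$. This is bounded below uniformly in $n$, by Theorem 2(b) and the Lipschitz property of $\hat U^{-1}$. ∎

## S6 Verification of the Example

We prove Proposition 5. Write $\hat e(y)=\hat\Theta\varphi(y)$. In the population, $C_{XX}=I/2$, $C_{YY}=\mathrm{diag}(1,\frac13,1,1)$, and row $x$ of $C_{XY}$ is $\frac12(1,x\mu/3,0,0)$. By the strong law of large numbers, almost surely $\hat U\to U$ and
$$\hat\Theta\to\begin{pmatrix}1&\mu&0&0\\1&-\mu&0&0\end{pmatrix}.$$
This gives (A1) for large $m$.

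Let $V$ consist of the last two columns of $\hat\Theta$. We claim that $V$ is almost surely invertible once both states occur in the sample. For fixed training states, $\det V$ is a rational function of the training observations, and these have a density. It suffices to find one point where the function is nonzero.

Place an observation with state $+$ at $(0,\sigma,0)$, one with state $-$ at $(0,0,\sigma)$, and the rest at the origin. Row $x$ of $\hat C_{XY}(\hat C_{YY}+\lambda I)^{-1}$ is the ridge regression coefficient $w_x$ of $\mathbf 1\{X=x\}$. It satisfies
$$\lambda w_x=\frac1m\sum_i\varphi(y_i)\big(\mathbf 1\{x_i=x\}-\langle w_x,\varphi(y_i)\rangle\big).$$
As $\sigma\to0$, the fitted values tend to $v_x=\hat p(x)/(1+\lambda)$. The last two columns of the coefficient matrix are thus $\frac{\sigma}{m\lambda}(I-v\mathbf 1^\top+o(1))$. We have $\det(I-v\mathbf 1^\top)=\lambda/(1+\lambda)\neq0$, and multiplication by $(\hat C_{XX}+\lambda I)^{-1}$ preserves invertibility. This proves the claim.

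Given the training set and $Y^1$, the vector $\hat e(Y)$ is therefore Gaussian with nonsingular covariance $\Sigma=VV^\top$. If $\phi$ is its density, its direction has density $\int_{\mathbb R}|s|\,\phi(sz)\,ds$ at a unit vector $z$. This is positive and continuous in $z$ and in $Y^1\in[-1,1]$. Hence $f$ is bounded above and away from zero.

It remains to bound $f$ at a non-regular direction $z$. As $m\to\infty$, we have $\Sigma\to0$, and the conditional mean of $\hat e(Y)$ tends uniformly to $e(Y)$. So $Z=\langle z^\perp,\hat e(Y)\rangle$ has conditional mean at least $c$ in absolute value, and conditional variance $s_z^2\le\|\Sigma\|$. The integral above equals the density of $Z$ at zero, multiplied by $\mathbb E\big[|\langle z,\hat e(Y)\rangle|\,\big|\,Z=0,Y^1\big]$. By Gaussian conditioning, it is at most
$$C\,s_z^{-1}e^{-c^2/(2s_z^2)}\,(1+s_z^{-1}).$$
This tends to zero uniformly in $z$ and $Y^1$, which gives (A2). ∎
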